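# Nonparametric $L_2$ Divergence Estimation without Conditions on the Individual Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_2$ divergence depends only on the difference of two densities, yet the guarantees for its nearest neighbor estimators ask that each density be bounded and continuous. We remove these conditions. We give an estimator that uses a fixed number of neighbors and is asymptotically unbiased, $L_2$ consistent and strongly consistent whenever the divergence is finite. We then find the minimax rate when only the difference is $s$-Hölder. For two samples of size $N$ from otherwise arbitrary densities on the unit cube of $\mathbb R^d$, the optimal mean squared error for the squared divergence has order $N^{-1}+N^{-6s/(2s+d)}$. An estimator with data-dependent neighborhoods attains this rate. For $s<d/2$, no U-statistic with a fixed kernel does. We also determine how the rate depends on unequal sample sizes and on an upper bound for the densities, and we find the rate on the whole space.

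## 1 Introduction

Suppose that we record where traffic accidents occur in a city in two different years. Both records are dominated by the same intersections, so both densities have many sharp peaks. The change between the years may nevertheless be smooth. Can we measure this change without assuming anything about the peaks? Do the peaks, which cancel in the difference, limit our accuracy? As a small example, take $q(x)=\frac12+\frac1{4\sqrt x}$ and $p(x)=q(x)+\frac14\cos 2\pi x$ on $(0,1)$. Then $\int(p-q)^2=1/32$, although $\int p^2$, $\int pq$ and $\int q^2$ are all infinite.

Póczos, Xiong and Schneider (2011) proposed a $k$-nearest-neighbor ($k$-NN) estimator of $\int(p-q)^2$ with fixed $k$, and used it to embed, cluster and classify distributions. Their Theorem 3 states that it is asymptotically unbiased and $L_2$ consistent.[^1] It requires both densities to be bounded, bounded away from zero and uniformly continuous. The support of $p$ must be a finite union of bounded convex sets, and $q$ must vanish outside it. They left convergence rates open.

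Singh and Póczos (2016) and Ryu et al. (2022) obtained rates for fixed-$k$ estimators. Berrett and Samworth (2023) obtained efficient weighted estimators with growing $k$. Krishnamurthy et al. (2014, 2015) showed that the optimal mean squared error is $N^{-1}+N^{-8s/(4s+d)}$ when each density has smoothness $s$. Their work builds on the one-sample theory of Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Giné and Nickl (2008); see Goldenshluger and Lepski (2022) for later one-sample results. All of these papers put conditions on the individual densities. Sugiyama et al. (2013) advocated estimating the difference directly. Schrab et al. (2023) studied testing when only the difference is smooth, but assumed bounded densities.

We borrow several ideas. Comparing the labels of neighbors in a pooled sample goes back to Schilling (1986) and Henze (1988). Ryu et al. (2022) truncate neighbor volumes, and Jiao et al. (2018) use maximal functions to control nearest neighbor bias. In closeness testing for discrete distributions, heavy symbols are known to hide differences among light ones (Batu et al., 2013; Chan et al., 2014). Our lower bound adapts this mechanism. Diakonikolas and Kane (2016) use a pilot sample to *split* heavy bins. We use one to *merge* heavy cells, through a stopping rule of Calderón–Zygmund type.

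This paper contributes (i) a fixed-$k$ estimator that is consistent whenever the divergence is finite, (ii) matching upper and lower bounds when only the difference is smooth, and (iii) a proof that fixed kernels cannot attain these bounds. Kernel estimators with slowly shrinking bandwidth are easily seen to be consistent, so the point of (i) is that $k$ stays fixed. To our knowledge the rates in (ii) are new, except when the densities have a fixed upper bound.

Section 2 sets up the problem, and Section 3 gives the estimators and the main theorems. Section 4 proves consistency and the upper bounds. Section 5 proves the lower bounds, and Section 6 lists what remains open.

[^1]: The theorem is stated for $k>2$, but it needs $k\ge5$. The estimator contains a positive multiple of $\nu^{-2d}$, where $\nu$ is a $k$th neighbor distance. For uniform densities its other terms are square integrable, while $\mathbb P(\nu^d\le t)\asymp t^k$ for small $t$. The mean squared error is therefore infinite for $k=3,4$.

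## 2 Formal Problem Definition

We observe independent i.i.d. samples $X_{1:N}$ and $Y_{1:M}$ from densities $p$ and $q$ on $\mathbb R^d$. The problem is symmetric, so we assume $4\le N\le M$. We write $P,Q$ for the two laws, $P_N,Q_M$ for the empirical measures, and $|B|$ for the volume of a set $B$.

**Definition 1.** *Let $\delta\doteq p-q$. The squared $L_2$ divergence is*
$$L^2\doteq\int\delta^2(x)\,\mathrm dx\in[0,\infty].$$

For $s>0$, the $s$-Hölder norm of a function is the largest of the suprema of its derivatives of order at most $r=\lceil s\rceil-1$ and the $(s-r)$-Hölder constants of its derivatives of order $r$.

**Definition 2.** *Let $s,H>0$ and $\Lambda\in[2,\infty]$. The class $\mathcal P(s,H,\Lambda)$ consists of the pairs of densities on $[0,1)^d$ such that $p,q\le\Lambda$ and $\delta$ has $s$-Hölder norm at most $H$ on this cube. The class $\mathcal P_{\mathbb R^d}(s,H)$ consists of all pairs of densities on $\mathbb R^d$ such that $\delta$ has $s$-Hölder norm at most $H$.*

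The choice $\Lambda=\infty$ imposes no bound. The minimax risk over a class $\mathcal P$ is
$$\mathcal R(\mathcal P)\doteq\inf_{\widehat T}\sup_{(p,q)\in\mathcal P}\mathbb E\big[(\widehat T-L^2)^2\big],$$
where the infimum is over all estimators. Constants $c,C$, and those implicit in $\asymp$, depend only on $d,k,s,H$. In particular, they do not depend on $N$, $M$ or $\Lambda$.

## 3 The Divergence Estimators

Our first estimator uses a fixed number $k\ge1$ of neighbors. Let $N\ge k+2$, and pool $X_{1:N}$ and $Y_{1:N}$ into $Z_{1:2N}$. Put $\epsilon_i=1$ for points of the first sample and $\epsilon_i=-1$ for points of the second. Let $\rho_i$ be the $(k+1)$th smallest of the distances $\|Z_j-Z_i\|$, $j\ne i$, and let $V_i$ be the volume of a ball of radius $\rho_i$. Almost surely, $\mathcal N_i\doteq\{j\ne i:\|Z_j-Z_i\|<\rho_i\}$ indexes the $k$ nearest neighbors of $Z_i$. Define
$$\widehat L^2\doteq\frac1{N^2}\sum_{i=1}^{2N}\frac{\epsilon_i\sum_{j\in\mathcal N_i}\epsilon_j}{\max(V_i,\tau)},\qquad \tau\doteq N^{-5/4}.\tag{1}$$
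Both samples are counted in the same ball, so their common part cancels in expectation.

Our second estimator has one parameter $v\in\{2^{-jd}:j=0,1,\dots\}$. Let $m=\lfloor M/2\rfloor$ and split $Y_{1:2m}$ into two halves. Use one half as a pilot sample, with empirical measure $\widehat Q$. Call a half-open dyadic cube $B$ *crowded* if
$$|B|\ge v\quad\text{and}\quad |B|^2<v\,\widehat Q(B).$$
Let $\Pi$ be the partition of $\mathbb R^d$ into the maximal crowded cubes and the dyadic cubes of volume $v$ that lie in no crowded cube. In contrast to $k$-NN balls, these neighborhoods are larger where the data are dense.

Let $K$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\lfloor d/2\rfloor$ on each cell of $\Pi$. Thus $K(x,y)=\sum_{B\in\Pi}\sum_r e_{B,r}(x)e_{B,r}(y)$, where $(e_{B,r})_r$ is an orthonormal basis of these polynomials on $B$, extended by zero. For a symmetric kernel $K$ and samples $X_{1:N}$, $Y_{1:n}$, put
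$$U_K\doteq\sum_{i\ne j}\frac{K(X_i,X_j)}{N(N-1)}+\sum_{i\ne j}\frac{K(Y_i,Y_j)}{n(n-1)}-2\sum_{i,j}\frac{K(X_i,Y_j)}{Nn}.\tag{2}$$
Compute (2) from $X_{1:N}$ and the half that was not used as the pilot. Exchange the two halves and repeat. The average of the two values is our estimator $\widetilde L^2$.

We now state the main theorems. All limits are taken as $N\to\infty$, with $M\ge N$ arbitrary.

**Theorem 3** (Fixed-$k$ estimator). *For every $k\ge1$ and every pair of densities on $\mathbb R^d$ with $L^2<\infty$,*
$$\mathbb E[\widehat L^2]\to L^2,\qquad \mathbb E[(\widehat L^2-L^2)^2]\to0,\qquad \widehat L^2\to L^2\ \text{almost surely}.$$

**Theorem 4** (Partition estimator). *Let $v\to0$, $N^2v\to\infty$ and $N^2Mv^2\to\infty$; for example, $v\asymp1/N$. Let $p,q$ be any densities on $\mathbb R^d$. If $L^2<\infty$, then $\mathbb E[(\widetilde L^2-L^2)^2]\to0$. If $L^2=\infty$, then $\widetilde L^2\to\infty$ in probability.*

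**Theorem 5** (Minimax rate on the cube). *For all $s,H>0$, $\Lambda\in[2,\infty]$ and $4\le N\le M$,*
$$\mathcal R(\mathcal P(s,H,\Lambda))\asymp\frac1N+N^{-\frac{8s}{4s+d}}+\min\left\{\Big(\frac{\Lambda}{N^2}\Big)^{\frac{4s}{4s+d}},\ (N^2M)^{-\frac{2s}{2s+d}}\right\}.\tag{3}$$
*The rate is attained by $\widetilde L^2$ with $v\asymp1/N$ if $s\ge d/4$, and with $v\asymp v(s)$ if $s<d/4$, where*
$$v(s)\doteq\max\left\{N^{-\frac{2d}{4s+d}},\ \min\Big[(\Lambda/N^2)^{\frac d{4s+d}},\ (N^2M)^{-\frac d{4s+2d}}\Big]\right\}.$$
*The lower bound holds even for infinitely differentiable densities that are positive on the closed cube.*

For fixed $\Lambda$, (3) is the classical rate. For $\Lambda=\infty$ and $M=N$, it is $N^{-1}+N^{-6s/(2s+d)}$. Removing the bound on the densities therefore costs nothing when $s\ge d/4$, and costs a power of $N$ when $s<d/4$. In the latter case the classical rate returns exactly when $M$ has order at least $N^{2d/(4s+d)}$.

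**Theorem 6** (Minimax rate on the whole space). *If $M=N$, then*
$$\mathcal R(\mathcal P_{\mathbb R^d}(s,H))\asymp N^{-1}+N^{-\frac{3s}{s+d}},$$
*and $\widetilde L^2$ attains this rate for a suitable $v$.*

**Theorem 7** (Asymptotic normality). *Let $s>d/4$ and $v\asymp(\log N)/N$. Put $\sigma^2\doteq\frac4N\operatorname{Var}\delta(X_1)+\frac4M\operatorname{Var}\delta(Y_1)$. Uniformly over $\mathcal P(s,H,\infty)$,*
$$\mathbb E[(\widetilde L^2-L^2)^2]=\sigma^2+o(1/N).$$
*For each pair in this class with $\operatorname{Var}\delta(X_1)>0$, the ratio $(\widetilde L^2-L^2)/\sigma$ is asymptotically standard normal.*

This is the form of the efficient variance in Berrett and Samworth (2023), here obtained with no bound on $p$ or $q$.

**Theorem 8** (Fixed kernels). *Let $K$ be any bounded symmetric kernel that does not depend on the data; it may depend on $N,M,s,H$. Then $U_K$, computed from the full samples, satisfies*
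$$\sup_{\mathcal P(s,H,\infty)}\mathbb E[(U_K-L^2)^2]\ge cN^{-\frac{4s}{2s+d}}.$$

Kernel and orthogonal series U-statistics with deterministic tuning are thus suboptimal by a power of $N$ for every $s<d/2$. For a Lipschitz difference in dimension four, their worst-case risk is at least of order $N^{-2/3}$, while that of $\widetilde L^2$ is of order $N^{-1}$.

## 4 Consistency Proofs

### 4.1 Pooled $k$-NN Statistics

Besides the Lebesgue differentiation theorem, we need two standard facts.

**Lemma 9** (Hardy–Littlewood; see Stein, 1970). *Let $g^*(x)$ be the supremum of the averages of $|g|$ over balls centered at $x$. Then $\|g^*\|_2\le C\|g\|_2$.*

**Lemma 10** (McDiarmid, 1989). *If a function $F$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-2t^2/(nb^2)}$.*

**Proof of Theorem 3.** *Step 1: changing one point.* We use the cone argument of Stone (1977). Insert a labeled point $z$ into a configuration of $2N-1$ labeled points. An existing summand $i$ of (1) can change only if $\|z-Z_i\|<\rho_i$, where $\rho_i$ is computed before the insertion.

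Cover $\mathbb R^d$ by $\gamma_d$ cones with apex $z$, in each of which any two rays form an angle of at most $60^\circ$. If $x,y$ lie in one cone and $\|y-z\|\le\|x-z\|$, then $\|x-y\|\le\|x-z\|$. Suppose that a cone contained $k+2$ points with $\|z-Z_i\|<\rho_i$. The one farthest from $z$ would then have $k+1$ other points at distance less than its $\rho_i$, which is impossible.

So at most $(k+1)\gamma_d$ summands change, and one is added. Each summand has absolute value at most $k/\tau$. Replacing one labeled point by another therefore changes (1) by at most $b=C/(N^2\tau)=CN^{-3/4}$. Lemma 10 gives
$$\mathbb P\big(|\widehat L^2-\mathbb E\widehat L^2|>t\big)\le2e^{-ct^2\sqrt N}.$$
Hence $\operatorname{Var}\widehat L^2\to0$, and $\widehat L^2-\mathbb E\widehat L^2\to0$ almost surely by the Borel–Cantelli lemma. It remains to show that $\mathbb E\widehat L^2\to L^2$.

*Step 2: random labels.* Consider instead $2N$ i.i.d. labeled points. Each label $\epsilon_i$ is a fair sign, and $Z_i$ has density $p$ or $q$ according to its label. Let $N_+$ be the number of positive labels. Up to ordering, this sample can be coupled with the original one so that they differ in $|N_+-N|$ points. Since (1) is symmetric in the labeled points, the two expectations differ by at most $b\,\mathbb E|N_+-N|\le b\sqrt N\to0$. We may therefore work with the i.i.d. sample. Its points have density $f=(p+q)/2$, and $\mathbb E[\epsilon_ig(Z_i)]=\frac12\int g\delta$ for bounded $g$.

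*Step 3: the expectation.* Let $R(x)$ be the $k$th smallest of the distances $\|Z_j-x\|$, $3\le j\le2N$. Let $B_x$ be the open ball with center $x$ and radius $R(x)$. Then $2\in\mathcal N_1$ if and only if $Z_2\in B_{Z_1}$, and in that case $\rho_1=R(Z_1)$. There are $2N(2N-1)$ ordered pairs of indices. Integrating out the first two labeled points gives
$$\mathbb E\widehat L^2=\frac{2N-1}{2N}\int\delta(x)\,\mathbb E[A_N(x)]\,\mathrm dx,\qquad A_N(x)\doteq\frac{\int_{B_x}\delta}{\max(|B_x|,\tau)}.$$
We have $|A_N(x)|\le\delta^*(x)$, and $|\delta|\delta^*$ is integrable by Lemma 9 and the Cauchy–Schwarz inequality.

Let $x$ be a Lebesgue point of $p$ and $q$ with $\delta(x)\neq0$ and $\delta^*(x)<\infty$. Then $f(x)>0$, so $R(x)\to0$ in probability. A union bound gives
$$\mathbb P(|B_x|<\tau)\le2N\tau\,(f(x)+o(1))\to0.$$
Thus $A_N(x)\to\delta(x)$ in probability, and also in mean because $A_N(x)$ is bounded. Dominated convergence yields $\mathbb E\widehat L^2\to\int\delta^2$. ∎

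### 4.2 Crowded Cubes

We first record the Hoeffding (1948) decomposition of (2). Write $K\delta(x)=\int K(x,y)\delta(y)\,\mathrm dy$.

**Lemma 11** (Hoeffding decomposition). *For a bounded symmetric kernel $K$,*
$$U_K=\int\delta\,K\delta+2(P_N-P)K\delta-2(Q_n-Q)K\delta+W,\tag{4}$$
*where $W=W_{XX}+W_{YY}-2W_{XY}$. The three terms of $W$ are the three averages in (2), with the kernel centered in each argument. They have mean zero and are uncorrelated. With $\bar K$ denoting the centered kernel in each case,*
$$\mathbb EW_{XX}^2=\frac{2\,\mathbb E\bar K(X_1,X_2)^2}{N(N-1)},\quad \mathbb EW_{YY}^2=\frac{2\,\mathbb E\bar K(Y_1,Y_2)^2}{n(n-1)},\quad \mathbb EW_{XY}^2=\frac{\mathbb E\bar K(X_1,Y_1)^2}{Nn}.$$
*Centering does not increase these second moments.*

From now until the end of Section 4, $K$ is the projection kernel and $U=U_K$ is one of the two statistics averaged in $\widetilde L^2$. By convexity, a bound on the risk of $U$ is also a bound on the risk of $\widetilde L^2$. Note that $n=m\ge M/3\ge N/3$.

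The partition satisfies
$$v\le|B|\le\sqrt v\ \text{ and }\ \widehat Q(B)\le\frac{4^d|B|^2}{v}\quad(B\in\Pi),\qquad\sum_{B\in\Pi,\,|B|>v}|B|^2\le v.\tag{5}$$
The first property follows from $\widehat Q\le1$ and $v\le1$. The second holds because the parent of a cell is never crowded. The third holds because the cells with $|B|>v$ are crowded and disjoint.

By scaling and the equivalence of norms on polynomials, every polynomial $g$ of degree at most $\lfloor d/2\rfloor$ satisfies $\sup_Bg^2\le C|B|^{-1}\int_Bg^2$. In particular,
$$|K(x,y)|\le C\sum_{B\in\Pi}\frac{\mathbf 1_B(x)\mathbf 1_B(y)}{|B|}.\tag{6}$$
Define
$$\theta\doteq\int\delta\,K\delta=\int(K\delta)^2,\qquad S\doteq\sum_{B\in\Pi}\frac{(P(B)+Q(B))^2}{|B|^2}.$$
Both are finite and depend only on the pilot sample. Bessel's inequality gives $\theta\le L^2$. Lemma 11 and (6) give
$$\mathbb E[W^2\mid\Pi]\le\frac{CS}{N^2},\qquad \mathbb E[(U-\theta)^2\mid\Pi]\le\frac CN\int(K\delta)^2\,\mathrm d(P+Q)+\frac{CS}{N^2}.\tag{7}$$
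The next lemma bounds $S$ for arbitrary densities.

**Lemma 12** (Collision bound). *Let*
$$\eta\doteq\frac1{N^2v}\Big(1+\min\Big\{\|q\|_\infty,\frac1{Mv}\Big\}\Big).$$
*For all densities $p,q$, we have $\mathbb E[S/(1+\theta)]\le CN^2\eta$.*

**Proof.** Put $T=\sum_{B\in\Pi}Q(B)^2/|B|^2$. The projection preserves integrals over cells, so
$$(P(B)-Q(B))^2=\Big(\int_BK\delta\Big)^2\le|B|\int_B(K\delta)^2.\tag{8}$$
Since $P+Q=2Q+(P-Q)$, this gives $S\le8T+2\theta/v$. It remains to bound $\mathbb ET$.

First, $T\le\|q\|_\infty/v$. Second, use $Q(B)\le2\widehat Q(B)+(Q(B)-2\widehat Q(B))_+$ in one factor of $Q(B)^2$. By (5),
$$T\le\frac{2\cdot4^d}{v}+\sum_{B\text{ dyadic},\ |B|\ge v}\frac{Q(B)}{|B|^2}\,\big(Q(B)-2\widehat Q(B)\big)_+.$$
The last sum runs over a deterministic family. For a fixed $B$ with $Q(B)>0$, Chebyshev's inequality gives $\mathbb P(\widehat Q(B)<Q(B)/2)\le4/(mQ(B))$. Hence $\mathbb E(Q(B)-2\widehat Q(B))_+\le4/m$. The cubes of volume $2^{id}v$ have total $Q$-measure one, so
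$$\mathbb ET\le\frac{2\cdot4^d}v+\frac4{mv^2}\sum_{i\ge0}4^{-id}\le\frac Cv\Big(1+\frac1{Mv}\Big).$$
Taking the smaller of the two bounds proves the lemma. ∎

**Proof of Theorem 4.** The assumptions imply $\eta\to0$. Since $K\delta$ is a polynomial on each cell,
$$\int(K\delta)^2\,\mathrm d(P+Q)\le C\sum_{B\in\Pi}\frac{P(B)+Q(B)}{|B|}\int_B(K\delta)^2\le C\theta\sqrt S.$$
By (7), Lemma 12 and Jensen's inequality,
$$\mathbb E\left[\frac{(U-\theta)^2}{(1+\theta)^2}\right]\le C(\sqrt\eta+\eta)\to0.\tag{9}$$

Let $\Pi_*$ be the partition into dyadic cubes of the smallest volume that is at least $\sqrt v$. By (5), $\Pi$ refines $\Pi_*$. By (8) and the Cauchy–Schwarz inequality,
$$L^2\ge\theta\ge\theta_*\doteq\sum_{B\in\Pi_*}\frac1{|B|}\Big(\int_B\delta\Big)^2.$$
The number $\theta_*$ is deterministic, and it is the squared norm of the function of cell averages of $\delta$. The Lebesgue differentiation theorem and Fatou's lemma give $\theta_*\to L^2$, whether or not $L^2$ is finite.

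If $L^2<\infty$, then (9) gives $\mathbb E(U-L^2)^2\to0$. If $L^2=\infty$, then (9) gives $U/\theta\to1$ in probability, and hence $U\to\infty$ in probability. ∎

### 4.3 Upper Bounds in Theorems 5–6 and Proof of Theorem 7

A Hölder ball lies in a Hölder ball of any smaller order, with the radius changed by a constant. We may therefore assume $s\le d/2$ throughout this subsection.

By (6), the projection is bounded in the supremum norm on each cell. It also reproduces polynomials of degree $\lceil s\rceil-1\le\lfloor d/2\rfloor$. Comparing $\delta$ with its Taylor polynomial gives
$$\sup_B|\delta-K\delta|\le C|B|^{s/d}\qquad(B\in\Pi).\tag{10}$$
In the case of the cube, every cell lies inside $[0,1)^d$ or is disjoint from it, so the boundary causes no error.

In both classes $|K\delta|\le C$ and $\theta\le L^2\le\|\delta\|_\infty\|\delta\|_1\le2H$. Thus (7) and Lemma 12 give
$$\mathbb EW^2\le C\eta,\qquad \mathbb E(U-\theta)^2\le C(N^{-1}+\eta).\tag{11}$$
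The remaining error is $L^2-\theta=\int(\delta-K\delta)^2$. By (10), (5) and $2s\le d$, the cells with $|B|>v$ contribute at most
$$C\sum_{|B|>v}|B|^{1+2s/d}\le Cv^{2s/d-1}\sum_{|B|>v}|B|^2\le Cv^{2s/d}.\tag{12}$$

**Upper bound in Theorem 5.** The cells of volume $v$ inside the unit cube contribute at most $Cv^{2s/d}$, by (10). Hence
$$0\le L^2-\theta\le Cv^{2s/d},\tag{13}$$
and
$$\mathbb E(U-L^2)^2\le C\left(\frac1N+v^{4s/d}+\frac1{N^2v}+\min\Big\{\frac\Lambda{N^2v},\frac1{N^2Mv^2}\Big\}\right).$$
At $v=v(s)$, each of the last two terms is at most $v(s)^{4s/d}$. The right side of (3) has the order of $N^{-1}+v(s)^{4s/d}$, so this proves the bound for $s\le d/4$. For larger $s$, apply the case $s=d/4$, in which $v(s)=1/N$. ∎

**Upper bound in Theorem 6.** On a cell of volume $v$, orthogonality and (10) give
$$\int_B(\delta-K\delta)^2=\int_B\delta\,(\delta-K\delta)\le Cv^{s/d}\int_B|\delta|.$$
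Since $\|\delta\|_1\le2$, summing and using (12) gives $L^2-\theta\le Cv^{s/d}$. Take $v\asymp N^{-3d/(2s+2d)}$. Then $Nv\le C$ because $s\le d/2$, so $\eta\le C/(N^3v^2)$. By (11), the risk is at most
$$C\big(N^{-1}+v^{2s/d}+N^{-3}v^{-2}\big)\le C\big(N^{-1}+N^{-3s/(s+d)}\big).$$
For $s=d/2$ this is $C/N$, which also covers all larger $s$. ∎

**Proof of Theorem 7.** Here $d/4<s\le d/2$. By (13), $(L^2-\theta)^2\le Cv^{4s/d}=o(1/N)$. By (11), $\mathbb EW^2\le C/(N\log N)$. By (10) and (5), $\|K\delta-\delta\|_\infty\le Cv^{s/(2d)}\to0$. Conditioning on the pilot, we see that replacing $K\delta$ by $\delta$ in the two linear terms of (4) causes an error with second moment $o(1/N)$.

Now average over the two halves. If $M$ is odd, including the unused point $Y_M$ changes the result by $O(1/M)$. We obtain
$$\widetilde L^2-L^2=2(P_N-P)\delta-2(Q_M-Q)\delta+\zeta,\qquad\mathbb E\zeta^2=o(1/N),$$
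uniformly over the class. The leading part has variance $\sigma^2=O(1/N)$, which gives the first claim. It is a sum of independent centered terms bounded by $C/N$. If $\operatorname{Var}\delta(X_1)>0$, then $N\sigma^2$ is bounded away from zero, and Lindeberg's theorem gives the second claim. ∎

## 5 Lower Bounds

We use two standard facts (Tsybakov, 2009, Chapter 2). The error probabilities of any test between two laws sum to at least $1-\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-squared divergence between them. Also, $1+\chi^2$ is multiplicative over products.

Fix a nonzero smooth function $\psi$ supported in $(1/4,3/4)^d$, with $\int\psi=0$ and $|\psi|\le1$. Put $\kappa=\int\psi^2\le1$. Fix also a smooth function $\phi$ supported in $(0,1)^d$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]^d$.

When $1/h$ is an integer, divide the unit cube into cells of side $h$. In this section $v=h^d$ denotes their volume. Let $\psi_j,\phi_j$ be the copies of $\psi,\phi$ on cell $j$, with the argument rescaled and the height unchanged. If $|a_j|\le a$ for all $j$, then $\sum_ja_j\psi_j$ has $s$-Hölder norm at most $Cah^{-s}$.

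### 5.1 Hiding a Difference behind Common Peaks

A small oscillating difference is visible only through pairs of points that fall in the same cell. Peaks shared by $p$ and $q$ produce many more such pairs. If each peak has mass of order at most $1/M$, the data cannot reliably tell the two kinds of pairs apart.

**Lemma 13** (Masking). *There is a constant $c_1>0$ with the following property. Let $\Lambda\in[2,\infty]$, $\lambda\doteq\min\{\Lambda,1+1/(Mv)\}$ and $0<a\le1/2$, and suppose that*
$$N^2a^4v\le c_1\lambda.$$
*Then every estimator has mean squared error at least $\kappa^2a^4/800$ at some pair of smooth positive densities $p,q\le\Lambda$ on the cube with $p-q=\sum_ja_j\psi_j$ and $|a_j|\le a$.*

**Proof.** *Step 1: two priors.* Let the $\xi_j$ be Bernoulli variables with mean $\pi\doteq1/(16\lambda)$, and let the $\omega_j$ be fair signs, all independent. For $t\in\{0,1\}$, put
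$$g=1+(\lambda-1)\sum_j\xi_j\phi_j,\qquad f_t=g+ta\sum_j(1-\xi_j)\,\omega_j\psi_j.$$
Both functions have the same integral $G\ge1$. The densities $p=f_t/G$ and $q=g/G$ have the required form, and they are at most $\max(\lambda,3/2)\le\Lambda$.

Let $\bar\xi=v\sum_j\xi_j$. Then $G\le1+\lambda\bar\xi$ and $L^2=t\kappa a^2(1-\bar\xi)/G^2$. By Markov's inequality, $\lambda\bar\xi\le1/2$ with probability at least $7/8$. Thus $L^2=0$ under $t=0$, while under $t=1$,
$$L^2\ge\Delta\doteq\kappa a^2/5\quad\text{with probability at least }7/8.$$

*Step 2: the distance between the mixtures.* Given $\xi$ and $\omega$, observe independent Poisson processes with intensities $8Nf_t$ and $8Mg$. After averaging over $\xi$ and $\omega$, the observations in different cells are still independent.

Fix a cell $j$. Let $\mathbb E_*$ denote expectation when the two intensities on it are the constants $8N$ and $8M$. We compute likelihood ratios with respect to this law. If $\xi_j=0$, the ratio is $1$ under $t=0$. Under $t=1$ it is $1+D$, where
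$$D=\frac12\sum_{\omega=\pm1}\prod_x\big(1+a\omega\psi_j(x)\big)-1$$
and $x$ runs over the points of the first process. If $\xi_j=1$, the ratio under either hypothesis is
$$w=\exp\Big(-8(N+M)(\lambda-1)\int\phi_j\Big)\prod_z\big(1+(\lambda-1)\phi_j(z)\big),$$
where $z$ runs over the points of both processes. The two mixture densities are therefore
$$u_0=1-\pi+\pi w,\qquad u_1=u_0+(1-\pi)D.$$

The quantity $D$ vanishes unless at least two points lie in the support of $\psi_j$, where $\phi_j=1$. Since $(\lambda-1)v\le1/M$ and $N\le M$, the exponential factor in $w$ is at least $e^{-16}$. Hence, on $\{D\ne0\}$,
$$u_0\ge\pi e^{-16}\lambda^2=\frac{\lambda}{16e^{16}}.$$

The Poisson identity $\mathbb E_*\prod_xu(x)=\exp(8N\int(u-1))$ gives
$$\mathbb E_*D^2=\cosh(8N\kappa a^2v)-1.$$
By assumption, $(Na^2v)^2\le c_1\lambda v\le c_1(v+1/M)\le2c_1$. For small $c_1$ we thus have $\mathbb E_*D^2\le64N^2a^4v^2$. The chi-squared divergence for one cell is at most
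$$\mathbb E_*\frac{D^2}{u_0}\le\frac{2^{10}e^{16}N^2a^4v^2}{\lambda}\le2^{10}e^{16}c_1v.$$
There are $1/v$ cells, so the total divergence is at most $\exp(2^{10}e^{16}c_1)-1$. This is at most $1$ for small $c_1$. The error probabilities of any test of $t$ then sum to at least $1/2$.

*Step 3: fixed sample sizes.* Let $\widehat T$ be an estimator, and let $r$ be its largest mean squared error over the finitely many pairs above. The two Poisson counts have means at least $8N$ and $8M$. By Chebyshev's inequality and $N\ge4$, they are at least $N$ and $M$, respectively, except with probability at most $4/49$.

On this event, choose $N$ and $M$ of the points at random and in random order. Given $\xi$, $\omega$ and the counts, these are independent i.i.d. samples from $p$ and $q$. Declare $t=1$ if the counts suffice and $\widehat T\ge\Delta/2$. Markov's inequality gives
$$\frac12\le\frac{8r}{\Delta^2}+\frac18+\frac4{49}.$$
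Hence $r\ge\Delta^2/32=\kappa^2a^4/800$. ∎

### 5.2 Lower Bounds in Theorems 5–6

**The term $1/N$.** Let $q=1$ and $p_t=1+b(1+tN^{-1/2})\psi$ on the cube, for $t\in\{0,1\}$. For a small constant $b\le1/4$, these pairs belong to all the classes considered. The two values of $L^2$ differ by at least $2\kappa b^2N^{-1/2}$. The chi-squared divergence between the laws of the data is at most $(1+2b^2/N)^N-1\le1$. Thresholding an estimator at the midpoint of the two values shows that its risk is at least $c/N$ at one of the pairs.

**Theorem 5.** Take $h=1/\lceil v(s)^{-1/d}\rceil$, so that $2^{-d}v(s)\le v\le v(s)$. Take $a=c_0h^s$ for a small constant $c_0$. The pairs in Lemma 13 then belong to $\mathcal P(s,H,\Lambda)$.

By the definition of $v(s)$, the quantity $N^2v^{1+4s/d}$ is at most $1$ or at most $\min\{\Lambda,1/(Mv)\}$. In both cases it is at most $\lambda$. Hence $N^2a^4v\le c_0^4\lambda\le c_1\lambda$, and the lemma gives
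$$\mathcal R(\mathcal P(s,H,\Lambda))\ge ca^4\ge c\,v(s)^{4s/d}.$$
Together with the term $1/N$, this proves (3). ∎

**Theorem 6.** Apply Lemma 13 with $\Lambda=\infty$, $h=1/\lceil N^{3/(2d)}\rceil$ and $a=c_0$. Its condition holds for small $c_0$, because $\lambda\ge1/(Nv)$ and $N^3v^2\le1$.

Now dilate both densities by the factor $R=h^{-s/(s+d)}$, replacing $p$ by $R^{-d}p(\cdot/R)$ and likewise for $q$. This is an invertible transformation of the data, and it multiplies $L^2$ by $R^{-d}$. The new difference consists of bumps of height at most $c_0R^{-d}$ on cells of side $Rh\le1$. Its Hölder norm is therefore at most $Cc_0R^{-d}(Rh)^{-s}=Cc_0\le H$. We conclude that
$$\mathcal R(\mathcal P_{\mathbb R^d}(s,H))\ge cR^{-2d}=c\,v^{2s/(s+d)}\ge cN^{-3s/(s+d)}.$$
Together with the term $1/N$, this proves the theorem. ∎

### 5.3 Proof of Theorem 8

Take $h=1/\lceil N^{1/(2s+d)}\rceil$ and $a=c_0h^s$, with $c_0$ small. Put $K_j=\iint K(x,y)\psi_j(x)\psi_j(y)\,\mathrm dx\,\mathrm dy$. There are two cases.

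First suppose that $K_j\le\kappa v/2$ for every $j$. Let $q=1$ and $p=1+a\sum_j\omega_j\psi_j$, so that $L^2=\kappa a^2$ for every choice of signs. The average of $\mathbb EU_K$ over the signs is $a^2\sum_jK_j\le\kappa a^2/2$. For some signs the squared bias is therefore at least $\kappa^2a^4/4\ge cN^{-4s/(2s+d)}$.

Otherwise $K_j>\kappa v/2$ for some $j$. Let $p=q$ be uniform on cell $j$; this pair lies in $\mathcal P(s,H,\infty)$. Since $\psi_j(X_1)$ has mean zero,
$$\mathbb E\big[\bar K(X_1,X_2)\psi_j(X_1)\psi_j(X_2)\big]=\frac{K_j}{v^2}>\frac\kappa{2v}.$$
Also $\mathbb E[\psi_j(X_1)^2\psi_j(X_2)^2]=\kappa^2$. The Cauchy–Schwarz inequality gives $\mathbb E\bar K(X_1,X_2)^2\ge1/(4v^2)$. By Lemma 11 with $\delta=0$,
$$\mathbb EU_K^2\ge\mathbb EW_{XX}^2\ge\frac1{2N^2v^2}\ge\frac12N^{-\frac{4s}{2s+d}}.\qquad∎$$

## 6 Discussion and Conclusion

Estimating the $L_2$ divergence with a fixed number of neighbors requires only that the divergence be finite. For any finite collection of groups with finite pairwise divergences, Theorem 3 gives almost sure convergence of the whole matrix of squared distances. This matrix is the input to the embedding, clustering and anomaly detection methods of Póczos, Xiong and Schneider (2011).

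The common part of the densities affects the optimal rate on the cube only below smoothness $d/4$. Above this threshold one choice of $v$ gives root-$N$ asymptotic normality, however irregular the densities are. Below it, shared peaks slow down every estimator, and (3) says by how much.

Our results concern new estimators and only the $L_2$ divergence. We make no claim about the Rényi estimator of the same paper, and we do not claim that (1) attains the minimax rate. For $s<d/4$ our choice of $v$ uses $s$ and $\Lambda$, and the cost of adapting to them remains open. We have also not determined the rate on the whole space for unequal sample sizes.
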